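\documentclass{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rh}{\hat{\mathcal{R}}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title{Universality of the instability of downside risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Varga-Haszonits and Kondor found by the replica method that a portfolio optimized under parametric Value-at-Risk or Expected Shortfall has estimation error $q_0^2=r_c/(r_c-r)$. Here $r=N/T$ is the number of assets per observation and $r_c$ is the feasibility threshold. We prove that for Gaussian returns this law is universal over a large class of convex risk estimators, parametric or historical. For the historical estimator of any law invariant coherent risk measure, $q_0^2$ is self-averaging, and its value lies between $r_c/(r_c-r)$ and $r_c/(r_c-r)+3$. Thus both the critical exponent and the amplitude of the divergence are universal. The result holds up to the edge of the critical window. Inside the window $q_0$ is random, of order $T^{1/4}$, and we determine its limit law, which is universal too. We also show that no consistent estimator has a larger feasible region than the parametric one. The main tool is a finite sample inequality that recovers the out-of-sample error from in-sample quantities.

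\noindent{\it Keywords\/}: Critical Phenomena, Universality, Portfolio Optimization, Coherent Risk Measures, Expected Shortfall, Conic Geometry
\end{abstract}
\maketitle

\section{Introduction}

Since the work of Markowitz \cite{markowitz}, portfolio selection has been posed as the minimization of a measure of risk. In practice the risk of a portfolio of $N$ assets must be estimated from $T$ observations. The cost of doing so is expressed by $q_0$, the true risk of the estimated optimum divided by that of the true optimum. For the standard deviation, $q_0^2$ approaches $(1-r)^{-1}$ when $N$ and $T$ grow with $r=N/T$ fixed \cite{pafka}.

Downside risk measures suffer from a further difficulty: on a given sample the estimated risk may be unbounded from below \cite{kpn,kvh}. Varga-Haszonits and Kondor \cite{vhk} studied this for estimators of the form $\phi\hat\sigma-\hat\mu$, which include parametric Value-at-Risk (VaR) and Expected Shortfall (ES). For centered Gaussian returns their replica calculation gives an optimum only for $r<r_c$, with
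\begin{equation}
r_c=\frac{\phi^2}{1+\phi^2},\qquad q_0^2=\frac{r_c}{r_c-r}.\label{eq:vhk}
\end{equation}
The exponent $-1/2$ of $q_0$ had been seen for a few other risk measures. They therefore conjectured that these problems form one universality class, in which $q_0$ is self-averaging.

The purpose of this paper is to establish such a class and to describe it beyond the exponent. It contains the parametric estimators and the historical estimator of every law invariant coherent risk measure \cite{artzner}. The second formula in \eref{eq:vhk} turns out to hold for the whole class up to a bounded additive term. It remains valid as long as $r_c-r\gg T^{-1/2}$. At distance of order $T^{-1/2}$ self-averaging breaks down, and an explicit limit law takes over. Moreover, \eref{eq:vhk} is the best performance that a consistent estimator in the class can achieve.

As in \cite{vhk}, we consider the global minimum risk portfolio with unlimited short selling. Returns are Gaussian, or Gaussian conditionally on their volatility. Self-averaging will always mean convergence in probability.

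\Sref{sec:earlier} reviews earlier work and states the results we borrow. \Sref{sec:min} formulates the optimization problem and the condition for a solution to exist. The core of the paper is \Sref{sec:main}: the main theorem is stated in \ref{sec:statement} and proved in \ref{sec:proof}, extended to more general returns in \ref{sec:general}, compared with parametric estimation and published simulations in \ref{sec:param}, and applied to semivariance in \ref{sec:semi}. A short summary follows.

\section{Earlier results on noise sensitivity and feasibility}
\label{sec:earlier}

Besides \cite{vhk}, the closest results we know of are the following.
\begin{itemize}
\item For the parametric estimators the optimum has a closed form. Its sampling distribution under Gaussian returns, including high dimensional asymptotics, is known rigorously \cite{bsz,bdpt}. For these particular estimators our limit theorems could be derived from that work.
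\item For historical ES the phase boundary and the estimation error were computed by the replica method \cite{ckm,ckp}. A transition of width $N^{-1/2}$ was tested numerically in \cite{ckm}, with an imperfect collapse of the data.
\item For Maximal Loss the probability of feasibility is known exactly \cite{kpn}. It bounds that probability from above for every coherent measure \cite{kvh}.
\item Feasibility thresholds of Gaussian convex programs are governed by conic geometry \cite{almt,gnp,hanren}. This has been used to decide the existence of maximum likelihood estimators and M-estimators \cite{candes,koriyama}. At a fixed ratio $N/T$ inside the feasible phase, the error of convex M-estimators can be computed by Gaussian comparison \cite{tah}.
\end{itemize}
The location and Gaussian profile of the feasibility transition, part (i) of Theorem~\ref{thm:main}, are essentially an application of \cite{almt,gnp}. Our contribution concerns the estimation error. We know of no earlier proof of its critical behavior for a general class of risk measures, nor of its law in the critical window for any historical downside estimator.

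We use three known results. Throughout, $g$ is a standard Gaussian vector in $\R^T$, and $G$ is a standard Gaussian $T\times n$ matrix with $1\le n<T$. We write $Z$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$, and $\Pi_C$ for the Euclidean projection onto $C$.
\begin{itemize}
\item[(T1)] \textit{Steiner and Crofton formulas} (\cite{mccoy}; \cite{almt}, equation (5.10) and Proposition 5.9). To each closed convex cone $C\subset\R^T$ belongs a random variable $V=V(C)\in\{0,\dots,T\}$ such that $|\Pi_Cg|^2$ is distributed as $\chi^2_V$, a chi-square variable with $V$ degrees of freedom. If $C$ contains no line, then
\[
\Pb(V\ge n+1)\le\Pb(C\cap\ker G^\top\ne\{0\})\le\Pb(V\ge n).
\]
\item[(T2)] \textit{Central limit theorem} (\cite{gnp}, Theorem 1.1). Along any sequence of cones with $\E V\to\infty$, the standardized $|\Pi_Cg|^2$ converges in law to $Z$. So does the standardized $V$, if in addition $\liminf\Var V/\E V>0$.
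\item[(T3)] \textit{Gordon's inequality} \cite{gordon}. For a nonempty compact subset $\Theta$ of the unit sphere,
\[
\E\min_{\theta\in\Theta}|G^\top\theta|\ge\sqrt{n-1}-\E\max_{\theta\in\Theta}\ip{\theta}{g}.
\]
\end{itemize}
We also use the Gaussian Poincar\'e inequality, $\Var f(g)\le\E|\nabla f(g)|^2$.

\section{The minimization of a general downside risk estimator}
\label{sec:min}

Let $\ell\in\R^T$ be the vector of observed losses of a portfolio. A \textit{downside risk estimator} is a convex, positively homogeneous function $\Rh:\R^T\to\R$ such that $\Rh(\ell+c\mathbf{1})=\Rh(\ell)+c$ for all real $c$. It is \textit{symmetric} if it does not depend on the order of the observations. Parametric VaR and ES are symmetric downside risk estimators. So is any law invariant coherent measure evaluated on the empirical distribution, for example historical ES, a spectral measure, or Maximal Loss.

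Put $e=\mathbf{1}/\sqrt T$ and $\rho=\sqrt T\,\Rh$. Then $\rho(x+ce)=\rho(x)+c$, and
\begin{equation}
\rho(x)=\max_{y\in K}\ip{y}{x}
\end{equation}
for a nonempty compact convex set $K$ in the hyperplane $\ip{y}{e}=1$. The closed convex cone $C$ generated by $K$ contains no line. Its polar is the acceptance cone $A=\{x:\rho(x)\le0\}$.

Let the $T$ return vectors be independent and normal, with mean zero and any positive definite covariance matrix $\Sigma$. Assume $2\le N\le T$ and put $n=N-1$. Under a law invariant, positively homogeneous measure, the true risk of a portfolio $w$ is $\phi\sqrt{w^\top\Sigma w}$, where $\phi$, assumed positive, is the risk of $Z$. Under the budget constraint $\sum_iw_i=1$ the true optimum is therefore the minimum variance portfolio $w^*$. Denote its variance by $v_*$.

The portfolio $w^*$ is $\Sigma$-orthogonal to all portfolios of zero cost. Take a $\Sigma$-orthonormal basis $w^1,\dots,w^n$ of these, and write $w=w^*+\sqrt{v_*}\sum_ju_jw^j$. This portfolio has variance $v_*(1+|u|^2)$. Its loss vector is $\sqrt{v_*}(g_0+Gu)$, where $g_0\in\R^T$ and $G$ are independent and standard Gaussian. By the minimax theorem, the optimization problem and its dual are
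\begin{equation}\fl
\lambda=\inf_{u\in\R^n}\rho(g_0+Gu)=\max\{\ip{y}{g_0}:\ y\in K,\ G^\top y=0\},\label{eq:dual}
\end{equation}
with $\max\emptyset=-\infty$. Hence the estimated risk is bounded from below exactly on the event
\begin{equation}
\Ev=\left\{C\cap\ker G^\top\ne\{0\}\right\}.
\end{equation}

\begin{lemma}\label{lem:exist}
Almost surely on $\Ev$, the origin is interior to $G^\top K$, and the two problems in \eref{eq:dual} have unique solutions $\hat u$ and $\hat y$.
\end{lemma}
\begin{pf}
Write $G=G'+eb^\top$, where $b=G^\top e$ is standard Gaussian and independent of $G'$. Then $G^\top K=G'^\top K+b$. The boundary of a convex set has measure zero, so almost surely the origin is not on the boundary of $G^\top K$. If it is interior, then $\rho(Gu)\ge c|u|$ for some $c>0$, and the infimum is attained.

Since $\rho(g_0+Gu)=\rho(g_0+G'u)+\ip{b}{u}$, every minimizer is a supergradient of the concave function $b\mapsto\lambda$. Every maximizer is a subgradient of the convex function $g_0\mapsto\lambda$. Both functions are differentiable almost everywhere in the interior of their domains.
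\end{pf}

\section{The stability of downside risk optimization on finite samples}
\label{sec:main}

\subsection{The estimation error and its critical behavior}
\label{sec:statement}

In the coordinates above, the estimation error is given by $q_0^2=1+|\hat u|^2$. We set $q_0=\infty$ when there is no optimum. We ask how likely it is that $q_0$ is finite, and how large it is in that case.

Write $\Pi=\Pi_C$. Recall that $|\Pi x|$ is the distance from $x$ to $A$, that $\nabla|\Pi x|^2=2\Pi x$, and that $\ip{y}{x}\le\ip{y}{\Pi x}$ for $y\in C$, with equality for $y=\Pi x$. The map $\Pi$ is 1-Lipschitz, and its Jacobian $\nabla\Pi$ is symmetric with eigenvalues in $[0,1]$. For $s\ge0$ define
\begin{equation}\fl
H(s)=\E|\Pi(g-se)|^2,\quad \beta(s)=\E\ip{e}{\Pi(g-se)},\quad J(s)=H(s)+s\beta(s).
\end{equation}
These functions are smooth. They are positive, because $\rho(g)>s$ with positive probability. Also
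\begin{equation}
H'=-2\beta,\qquad -1\le\beta'\le0,\qquad J'=-\beta+s\beta'<0.\label{eq:deriv}
\end{equation}
As $s\to\infty$, $H(s)\to0$ by dominated convergence, and $s\beta(s)\le H(s/2)-H(s)\to0$. So $J$ decreases from $H(0)$ to zero. Put
\begin{equation}\fl
N_c=H(0),\qquad r_c=\frac{N_c}{T},\qquad \sigma^2=\Var|\Pi g|^2-2N_c,\qquad \xi=\frac{N_c-N}{\sigma}.
\end{equation}
By (T1), $N_c$ and $\sigma^2$ are the mean and variance of $V(C)$. For $N<N_c$ define $s_*$ and $Q$ by
\begin{equation}
J(s_*)=N,\qquad Q=\frac{N}{s_*\beta(s_*)}.\label{eq:Q}
\end{equation}

We let $T\to\infty$ and allow $N$, $\Sigma$ and the estimator to depend on $T$. We assume that $r=N/T\in[\varepsilon,1]$ for a constant $\varepsilon>0$, and that one of the following conditions holds.
\begin{itemize}
\item[(H1)] The estimator is symmetric and $r_c\le1-\varepsilon$.
\item[(H2)] There is a constant $L$ such that $|y|\le L$ on $K$. Equivalently, $\Rh$ is $L$-Lipschitz in the root mean square norm.
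\end{itemize}
For a monotone estimator, $C$ lies in the positive orthant, so $r_c\le1/2$. Hence (H1) holds for all law invariant coherent measures, with no regularity assumption. The parametric estimators satisfy both conditions.

\begin{theorem}\label{thm:main}
Under these assumptions the following hold.
\begin{itemize}
\item[(i)] $\Pb(\Ev)=\Phi(\xi)+o(1)$. If $N_c\ge N/2$, then $\sigma\asymp\sqrt T$.
\item[(ii)] If $\sqrt T(r_c-r)\to\infty$, then $q_0^2/Q\to1$ in probability.
\item[(iii)] Uniformly over $r<r_c$,
\begin{equation}
\frac{r_c}{r_c-r}\le Q\le\frac{r_c}{r_c-r}+c_0+o(1),\label{eq:sandwich}
\end{equation}
where $c_0=(1+r)/(1-r)$ under (H1) and $c_0=L^2-1$ under (H2).
\item[(iv)] If $\xi\to\xi_0\in\R$, then
\begin{equation}
\frac{N_c}{\sigma q_0^2}\longrightarrow\max\{\xi_0+Z,0\}\quad\mbox{in law}.\label{eq:window}
\end{equation}
\end{itemize}
\end{theorem}

For law invariant coherent measures $c_0\le3$. Parts (ii) and (iii) show that
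\begin{equation}
q_0=(1+o_P(1))\sqrt{\frac{r_c}{r_c-r}}\qquad\mbox{whenever }T^{-1/2}\ll r_c-r\ll1.
\end{equation}
Near the transition, the risk measure thus enters only through the position $N_c$ and the width $\sigma$. Part (iv) shows that the range in (ii) cannot be enlarged, and that a finite $q_0$ is of order $T^{1/4}$ in the window. The atom at zero in \eref{eq:window} represents the samples without an optimum.

\subsection{The geometric approach}
\label{sec:proof}

We first express $q_0$ through the in-sample quantities $\lambda$ and $|\hat y|$. After some bounds on $H$ and $\beta$, we determine these two quantities by conic geometry.

\subsubsection{A finite sample inequality.}

On $\Ev$ put $\zeta=\lambda/|\hat y|$. The next result needs neither (H1) nor (H2).

\begin{proposition}\label{prop:key}
For every downside risk estimator and all $2\le N\le T$,
\begin{equation}
\E\left[\left(\frac{1}{q_0}-\frac{|\zeta|}{\sqrt{N+\zeta^2}}\right)^2;\ \Ev\right]\le\frac3N.\label{eq:key}
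\end{equation}
\end{proposition}
\begin{pf}
We shall prove that
\begin{equation}
\E\left[(\sqrt N-|\zeta||\hat u|)^2/q_0^2;\ \Ev\right]\le3.\label{eq:key2}
\end{equation}
To see that this suffices, define $a,a'\in[0,\pi/2]$ by $\sin a=1/q_0$ and $\tan a'=|\zeta|/\sqrt N$. The integrand in \eref{eq:key2} equals $(N+\zeta^2)\sin^2(a-a')$, and $|\sin a-\sin a'|\le|\sin(a-a')|$.

\textit{Step 1: reduction to polytopes.} Let polytopes $K_j\subset K$ converge to $K$ in Hausdorff distance. By Lemma~\ref{lem:exist}, almost surely on $\Ev$ the corresponding objectives are uniformly coercive for large $j$, and they converge locally uniformly. Their values tend to $\lambda$, and by uniqueness their primal and dual solutions tend to $\hat u$ and $\hat y$. By Fatou's lemma we may assume that $K$ is a polytope.

\textit{Step 2: decomposition by faces.} As in the average case analysis of linear programs \cite{borgwardt}, we split $\Ev$ according to the optimal face. Let $F$ be an $n$-dimensional face of $K$. Its linear span has dimension $N$, and we denote the orthogonal projection onto this span by $P$. Almost surely $PG$ has rank $n$ and its range does not contain $Pe$. So the span contains a unique unit vector $\theta$ with $G^\top\theta=0$ and $\ip{\theta}{e}>0$, and the system
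\begin{equation}
P(g_0+Gu_F-\lambda_Fe)=0\label{eq:face}
\end{equation}
has a unique solution $(u_F,\lambda_F)$. Let $\Ev_F$ be the event that $y_F=\theta/\ip{\theta}{e}$ is in the relative interior of $F$ and $g_0+Gu_F-\lambda_Fe\in A$.

On $\Ev_F$ we have $\rho(g_0+Gu_F)\le\lambda_F=\ip{y_F}{g_0}$. Hence $(\hat u,\hat y,\lambda)=(u_F,y_F,\lambda_F)$ and $\zeta=\ip{\theta}{g_0}$.

Conversely, on $\Ev$ the unique maximizer $\hat y$ is an extreme point of $K\cap\ker G^\top$. Let $F$ be the face with $\hat y$ in its relative interior. Extremality forces the span of $F$ to meet $\ker G^\top$ in exactly a line, so almost surely $\dim F=n$. The linear function $\ip{\cdot}{g_0+G\hat u}$ attains its maximum $\lambda$ over $K$ at $\hat y$. It is therefore constant on $F$, which gives \eref{eq:face}. Thus the events $\Ev_F$ partition $\Ev$ up to a null set.

\textit{Step 3: the law on one face.} Fix $F$ and, without conditioning on $\Ev_F$, put
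\[
\zeta=\ip{\theta}{g_0},\qquad U=|u_F|^2,\qquad \tau=\zeta/\sqrt{1+U}.
\]
Take the polar decomposition $PG=O\Lambda^{1/2}$. Here $\Lambda=G^\top PG$ is an $n\times n$ Wishart matrix with $N$ degrees of freedom, and $O$, $\Lambda$, $g_0$ are independent. The vector $\theta$ is a function of $O$. Solving \eref{eq:face} gives
\[\fl
\lambda_F=\frac{\zeta}{\ip{\theta}{e}},\qquad u_F=\Lambda^{-1/2}(\zeta f-h),\qquad f=\frac{O^\top e}{\ip{\theta}{e}},\qquad h=O^\top g_0.
\]
Given $O$, the variables $\zeta$ and $h$ are independent and standard Gaussian. For fixed $v\ne0$, the ratio $|v|^2/(v^\top\Lambda^{-1}v)$ is chi-square with $N-n+1=2$ degrees of freedom (\cite{muirhead}, Theorem 3.2.12). Therefore
\[\fl
\Pb(U\le x\mid O,\zeta)=\E_h\exp\left(-\frac{|\zeta f-h|^2}{2x}\right)=\left(\frac{x}{1+x}\right)^{n/2}\exp\left(-\frac{\zeta^2|f|^2}{2(1+x)}\right).
\]
Differentiate in $x$, multiply by the density of $\zeta$, and change variables from $\zeta$ to $\tau$. Up to a factor depending only on $O$ and $\tau$, the density of $(\tau,U)$ given $O$ is
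\begin{equation}
(n+\tau^2|f|^2U)\,U^{n/2-1}(1+U)^{-N/2}\exp(-\tau^2U/2).\label{eq:density}
\end{equation}

Now condition on $(Pg_0,PG)$. By \eref{eq:face}, the vector $g_0+Gu_F-\lambda_Fe$ is distributed as
\[
\sqrt{1+U}\,(I-P)\left(g-\frac{\tau}{\ip{\theta}{e}}e\right).
\]
Since $A$ is a cone, the conditional probability of $\Ev_F$ depends only on $O$ and $\tau$. Consequently, given $O$ and $\tau$, further conditioning on $\Ev_F$ does not change the law of $U$. By \eref{eq:density}, $\log U$ then follows a mixture of the two densities
\[
p_j\propto U^{n/2+j}(1+U)^{-N/2}\exp(-\tau^2U/2),\qquad j=0,1.
\]

\textit{Step 4: integration by parts.} Put $X=N/(1+U)$ and $Y=\tau^2U$, and let a prime denote the derivative in $\log U$ at fixed $\tau\ne0$. Then $2(\log p_j)'=X-Y+2j-1$. The function
\[
\psi=\frac{X-Y}{X+Y}=\tanh\left(\frac12\log\frac XY\right)
\]
satisfies $|\psi|\le1$. It also satisfies $|\psi'|\le1$, because $|(\log(X/Y))'|\le2$. The density $p_j$ vanishes at both ends of the line, so under $p_j$
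\[
\E\frac{(X-Y)^2}{X+Y}=-2\E\psi'-(2j-1)\E\psi\le3.
\]
On $\Ev_F$ the integrand of \eref{eq:key2} is $(\sqrt X-\sqrt Y)^2$, which is at most $(X-Y)^2/(X+Y)$. Its expectation on $\Ev_F$ is thus at most $3\Pb(\Ev_F)$. Summing over $F$ proves \eref{eq:key2}.
\end{pf}

\subsubsection{Deterministic bounds.}

The next lemma explains why no regularity of the risk measure is needed. Bounds on $\sigma^2$ in terms of $\E\Pi g$, like the one in (a), go back to Section 4 of \cite{gnp}.

\begin{lemma}\label{lem:det}
\begin{itemize}
\item[(a)] For every estimator, $H(s)\ge J(s)^2/N_c$ and $\beta(0)^2\le\sigma^2\le2N_c$.
\item[(b)] The quantity $\beta^2+s\beta$ is at least $(J-J^2/T-1)/2$ under (H1), and at least $(J-1)/L^2$ under (H2).
\item[(c)] Under either condition, uniformly over $s\ge0$ with $J(s)\ge N/2$,
\[
H\asymp T,\qquad\beta\asymp\sqrt T,\qquad s=O(\sqrt T),\qquad -J'\asymp\sqrt T.
\]
\end{itemize}
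\end{lemma}
\begin{pf}
Expand the map $g\mapsto\Pi(g-se)$ in Hermite polynomials, and let $W_k$ be the squared $L^2$ norm of its component of degree $k$. Gaussian integration by parts gives
\begin{equation}\fl
\sum_kW_k=H,\qquad\sum_kkW_k=\E\Tr[(\nabla\Pi)^2]\le\E\Tr\nabla\Pi=\E\ip{g}{\Pi(g-se)}=J.\label{eq:hermite}
\end{equation}

(a) The function $\sqrt H$ is convex, being the $L^2$ norm of a nonnegative convex function of $s$. Its tangent at $s$, evaluated at zero, gives $\sqrt{N_c}\ge J/\sqrt H$.

Now take $s=0$. Since $\nabla|\Pi g|^2=2\Pi g$, we have $\Var|\Pi g|^2=\sum_k4W_k/(k+1)\le4N_c$. The inequality $4/(k+1)\ge3-k+1_{\{k=0\}}$ and \eref{eq:hermite} show that this sum is at least $2N_c+W_0$. Finally, $W_0=|\E\Pi g|^2\ge\beta(0)^2$.

(b) Under (H1), $\E\Pi(g-se)$ is a multiple of $e$, so $W_0=\beta^2$. The matrix $\E\nabla\Pi(g-se)$ commutes with permutations. It has one eigenvalue $b_0$ on $e$ and one eigenvalue $b_1$ on $e^\perp$, both in $[0,1]$, and its trace is $J$. Hence
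\begin{equation}\fl
W_1=b_0^2+(T-1)b_1^2=\frac{J^2}{T}+\frac{T-1}{T}(b_0-b_1)^2\le\frac{J^2}{T}+1.\label{eq:W1}
\end{equation}
By \eref{eq:hermite}, $2H\le2W_0+W_1+J$. Substituting $H=J-s\beta$ gives the claim.

Under (H2), $\ip{y}{e}\ge|y|/L$ on $C$. The Poincar\'e inequality then gives
\begin{equation}
L^2\beta^2\ge(\E|\Pi(g-se)|)^2\ge H-1.\label{eq:lip}
\end{equation}
The claim follows because $L\ge1$.

(c) By (a), $J^2/T\le H\le T$, and clearly $\beta\le\sqrt H$. It suffices to bound $\beta^2/T$ from below, since the other claims then follow from $s\le J/\beta$ and \eref{eq:deriv}. Under (H2) use \eref{eq:lip}.

Under (H1) take $0<c<1$ and an independent copy $g'$ of $g$, and put
\[
y=\E_{g'}\Pi(cg+\sqrt{1-c^2}g'-se)\in C.
\]
Then $\E\ip{y}{g}=cJ$ and $\E|y|^2=\sum_kc^{2k}W_k\le\beta^2+c^2W_1+c^4T$. Since $\ip{y}{g}\le|y||\Pi g|$, we get $c^2J^2\le N_c\E|y|^2$. With \eref{eq:W1} this yields
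\[\fl
\beta^2\ge c^2\left(\frac{J^2(1-r_c)}{N_c}-1\right)-c^4T\ge c^2\left(\frac{\varepsilon^3T}{4}-1\right)-c^4T.
\]
Choose $c^2=\varepsilon^3/8$.
\end{pf}

\subsubsection{The in-sample risk and the dual solution.}

Define
\begin{equation}
m(s)=\sqrt{sJ(s)/\beta(s)},\qquad\kappa(s)=\beta(s)/\sqrt{H(s)}.
\end{equation}

\begin{lemma}\label{lem:value}
Let $s=s_T>0$ satisfy $J(s)/N\to1$.
\begin{itemize}
\item[(a)] If $(J(s)-N)/\sqrt T$ tends to $+\infty$ or to $-\infty$, then $\Pb(\lambda\ge m(s))$ tends to $1$ or to $0$, respectively.
\item[(b)] If $s=O(1)$, then $\Pb(\lambda\ge m(s))=\Phi((J(s)-N)/\sigma)+o(1)$.
\item[(c)] Fix $\eta>0$. With probability tending to one, every $y\in K\cap\ker G^\top$ with $\ip{y}{g_0}\ge m(s)$ satisfies $|\,|y|^{-1}-\kappa(s)|<\eta$.
\end{itemize}
\end{lemma}
\begin{pf}
Omitted arguments are equal to $s$. We study the optimal value by cutting the cone with a half-space, a device also used in \cite{hanren}. Let
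\[
C_m=\{y\in C:\ip{y}{g_0-me}\ge0\}.
\]
By \eref{eq:dual}, $\lambda\ge m$ exactly when $C_m\cap\ker G^\top\ne\{0\}$. Let $V$ have, given $g_0$, the law of $V(C_m)$. Then (T1) gives
\begin{equation}
\Pb(V\ge N)\le\Pb(\lambda\ge m)\le\Pb(V\ge N-1).\label{eq:crofton}
\end{equation}
For $g$ independent of $g_0$, the variable $D=|\Pi_{C_m}g|^2$ is distributed as $\chi_V^2$. The polar of $C_m$ is the closure of $A-\R_+(g_0-me)$. Therefore
\[\fl
D=\inf_{t\ge0}\Gamma(t),\qquad\Gamma(t)=|\Pi z_t|^2,\qquad z_t=g+t(g_0-me),
\]
and $\Gamma$ is convex.

We first minimize $\gamma(t)=\E\Gamma(t)$. Put $s_t=mt/\sqrt{1+t^2}$. The vector $z_t$ has the law of $\sqrt{1+t^2}(g-s_te)$, so $\gamma(t)=(1+t^2)H(s_t)$. By \eref{eq:deriv},
\[\fl
\frac{\gamma'(t)}{2}=tH(s_t)-\frac{s_t\beta(s_t)}{t},\qquad\frac{\gamma''(t)}{2}\ge H(s_t)-\frac{s_t\beta(s_t)}{1+t^2}.
\]
At $t_0=\sqrt{s\beta/H}$ we have $s_{t_0}=s$, $\gamma(t_0)=J$ and $\gamma'(t_0)=0$. For $t\ge t_0$, convexity gives $\gamma'(t)\ge0$, that is, $s_t\beta(s_t)\le t^2H(s_t)$. Hence
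\begin{equation}
\frac{\gamma''(t)}{2}\ge\frac{H(s_t)}{1+t^2}\ge\frac{J}{(1+t^2)^2}\qquad(t\ge t_0).\label{eq:curv}
\end{equation}

By Lemma~\ref{lem:det}(c), $t_0=O(1)$ and $m=O(\sqrt T)$. The gradient of $\Gamma'(t)=2\ip{\Pi z_t}{g_0-me}$ with respect to $(g,g_0)$ has norm at most $2(1+t)|g_0-me|+2|z_t|$. So $\Var\Gamma'(t)=O(T)$ for bounded $t$.

Let $t_1=t_0+T^{-1/4}$. By \eref{eq:curv}, $\gamma'(t_1)$ is at least of order $T^{3/4}$, so $\Gamma'(t_1)>0$ with probability tending to one. In that case the infimum of $\Gamma$ is attained in $[0,t_1]$, and the tangent at $t_0$ gives
\begin{equation}
0\le\Gamma(t_0)-D\le t_1|\Gamma'(t_0)|=O_P(t_1\sqrt T).\label{eq:tangent}
\end{equation}

(a) The Poincar\'e inequality gives $\Var\Gamma(t_0)=O(T)$, so $D=J+O_P(\sqrt T)$. Since $\E(\chi_V^2-V)^2\le2T$, also $V=J+O_P(\sqrt T)$. Now apply \eref{eq:crofton}.

(b) Here $t_1=O(T^{-1/4})$, so \eref{eq:tangent} gives $D=\Gamma(t_0)+o_P(\sqrt T)$. The variable $\Gamma(t_0)-J$ has the law of $(1+t_0^2)(|\Pi(g-se)|^2-H)$. Moreover,
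\[
\Var\left(|\Pi(g-se)|^2-|\Pi g|^2\right)\le4s^2=O(1).
\]
By (T2), $(D-J)/\sqrt{\sigma^2+2N_c}$ converges in law to $Z$.

We remove the chi-square noise as in \cite{gnp}. Since $V/N_c\to1$ in probability, the characteristic function of $(\chi_V^2-V)/\sqrt T$ given $V$ is $\exp(-r_cx^2)+o_P(1)$. Thus for each real $x$,
\[\fl
\E\exp\left(\rmi x\frac{D-J}{\sqrt T}\right)=\exp(-r_cx^2)\,\E\exp\left(\rmi x\frac{V-J}{\sqrt T}\right)+o(1).
\]
By Lemma~\ref{lem:det}, $\sigma^2\asymp T$. It follows that $(V-J)/\sigma$ converges in law to $Z$, and \eref{eq:crofton} proves (b).

(c) We may assume $\eta<1$. Let $\Theta$ be the set of unit vectors $\theta\in C_m$ with $|\ip{\theta}{e}-\kappa|\ge\eta$. For $y\in K$ we have $\ip{y/|y|}{e}=1/|y|$, so we must show that $\Theta$ misses $\ker G^\top$. Only values of $g_0$ with $\Theta\ne\emptyset$ matter.

By the Poincar\'e inequality, $|\Pi z_{t_0}|^2=J+O_P(\sqrt T)$ and $\ip{e}{\Pi z_{t_0}}=\kappa\sqrt J+O_P(1)$. With probability tending to one, the direction of $\Pi z_{t_0}$ is therefore at distance at least $\eta/2$ from $\Theta$. Then all $\theta\in\Theta$ satisfy
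\[
\ip{\theta}{g}\le\ip{\theta}{z_{t_0}}\le\ip{\theta}{\Pi z_{t_0}}\le(1-\eta^2/8)|\Pi z_{t_0}|.
\]
Given $g_0$, the maximum of $\ip{\theta}{g}$ over $\Theta$ has variance at most one. Hence, with probability tending to one, its conditional mean is at most $(1-\eta^2/9)\sqrt N$. For such $g_0$, (T3) shows that $\min_\Theta|G^\top\theta|$ has conditional mean at least $\eta^2\sqrt N/10$ when $T$ is large. Its conditional variance is at most one, so it is positive with probability tending to one.
\end{pf}

\subsubsection{Proof of Theorem~\ref{thm:main}.}

\textit{Part (i).} We may argue along subsequences. If $N_c\ge N/2$, Lemma~\ref{lem:det} gives $\sigma^2\asymp T$, and (T1) and (T2) give the claim. If $N_c<N/2$, then $\sigma^2<N$ and $\xi\to-\infty$. In that case $\Pb(\Ev)\to0$ by (T1) and Chebyshev's inequality.

\textit{Part (iii).} Evaluate all functions at $s_*$, and put $a=s_*\beta=N-H$, so that $Q=N/a$. Lemma~\ref{lem:det}(a) gives $a\le N(1-N/N_c)$, which is the lower bound. By \eref{eq:deriv}, $N_c-H\le2a+s_*^2$, that is, $N_c-N\le a+s_*^2$. Consequently
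\[
\frac1a=\frac{1}{a+s_*^2}+\frac{1}{\beta^2+a}\le\frac{1}{N_c-N}+\frac{1}{\beta^2+a}.
\]
Multiply by $N$. The first term on the right becomes $r_c/(r_c-r)-1$. By Lemma~\ref{lem:det}(b), the second becomes at most $2/(1-r)+o(1)$ under (H1), and at most $L^2+o(1)$ under (H2).

\textit{Part (ii).} Let $\Delta=N_c-N$. Choose $\omega$ with $\sqrt T\ll\omega\ll\Delta$, and define $s_\pm$ by $J(s_\pm)=N\mp\omega$. By Lemma~\ref{lem:det}(c),
\[
s_*\asymp\Delta/\sqrt T,\qquad|s_\pm-s_*|=O(\omega/\sqrt T)=o(s_*).
\]
The functions $\beta$ and $\sqrt H$ are 1-Lipschitz and of order $\sqrt T$. Hence $m(s_\pm)/m(s_*)\to1$, $\kappa(s_-)/\kappa(s_*)\to1$ and $\kappa(s_*)\asymp1$.

By Lemma~\ref{lem:value}(a), $m(s_-)\le\lambda<m(s_+)$ with probability tending to one. Applying Lemma~\ref{lem:value}(c) at $s_-$, we obtain
\begin{equation}
\lambda/m(s_*)\to1,\qquad|\hat y|\,\kappa(s_*)\to1\qquad\mbox{in probability}.\label{eq:insample}
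\end{equation}
From the definitions,
\begin{equation}
m(s_*)^2\kappa(s_*)^2=N/(Q-1).\label{eq:mk}
\end{equation}
Thus $\zeta^2/(N+\zeta^2)=(1+o_P(1))/Q$, and Proposition~\ref{prop:key} gives
\[
1/q_0=(1+o_P(1))Q^{-1/2}+O_P(N^{-1/2}).
\]
The last term is negligible, since $Q=O(T/\Delta)=o(\sqrt T)$ by (iii).

\textit{Part (iv).} Here $N/N_c\to1$ and $\sigma\asymp\sqrt T$. Fix $x>0$ and define $s$ by $J(s)=N_c-x\sigma$. Then $s=O(1)$, and \eref{eq:deriv} gives $s\beta(s)=x\sigma+O(1)$. So $\kappa(s)/\kappa(0)\to1$ and $m(s)^2\kappa(0)^2/\sigma\to x$. By Lemma~\ref{lem:value}(b), $\Pb(\lambda\ge m(s))\to\Phi(\xi_0-x)$. As $x>0$ is arbitrary,
\[
\kappa(0)^2\lambda_+^2/\sigma\longrightarrow(\xi_0+Z)_+\quad\mbox{in law},
\]
where the subscript $+$ denotes the positive part.

By (i), $\Pb(\Ev,\lambda<m(s))\to\Phi(\xi_0)-\Phi(\xi_0-x)$, which is arbitrarily small for small $x$. Lemma~\ref{lem:value}(c) therefore gives $\zeta=(1+o_P(1))\kappa(0)\lambda_+$ on $\Ev$, outside an event of vanishing probability. In particular $\zeta^2=O_P(\sqrt T)$ on $\Ev$. Proposition~\ref{prop:key} now yields
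\[
\sqrt{\frac{N_c}{\sigma}}\,\frac{1}{q_0}=\frac{\kappa(0)\lambda_+}{\sqrt\sigma}+o_P(1)
\]
on $\Ev$. Outside $\Ev$ both $1/q_0$ and $\lambda_+$ vanish. This proves \eref{eq:window}.\hfill$\square$

\subsection{Serial correlations, fat tails and drift}
\label{sec:general}

Correlations between the assets are already covered. Suppose now that the $T\times N$ Gaussian sample matrix is multiplied on the left by an invertible matrix $B$, independent of it. Given $B$, the problem is again \eref{eq:dual}, with $e$ replaced by $B^{-1}e/|B^{-1}e|$ and $K$ by $|B^{-1}e|B^\top K$. Under (H2) the proof used no property of $e$ except $|e|=1$. Theorem~\ref{thm:main} therefore holds conditionally on $B$, with $N_c$, $\sigma$ and $Q$ depending on $B$, as long as
\begin{equation}
L_B=|B^{-1}e|\max_{y\in K}|B^\top y|
\end{equation}
stays bounded. Two cases are of interest.
\begin{itemize}
\item The estimator satisfies (H2) and $B$ has bounded condition number. This allows serial correlations, common to all assets, whose spectral density is bounded above and away from zero.
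\item The estimator is historical ES at level $\alpha$, and $B$ is diagonal with stationary volatilities $b_t$. Then $L_B^2\le(1-\alpha)^{-2}(T^{-1}\sum_tb_t^2)(T^{-1}\sum_tb_t^{-2})$. This is almost surely bounded if $\E b_t^2$ and $\E b_t^{-2}$ are finite. Multivariate Student returns with more than two degrees of freedom are an example.
\end{itemize}

Next let the returns be independent and Gaussian with mean vector $\mu$. Let $S$ be the largest Sharpe ratio of a zero cost portfolio, and choose the basis vector $w^1$ to attain it. Apart from an additive constant, the objective becomes
\begin{equation}
\rho\left(g_0+c(g_1-S\sqrt Te)+Gu\right).\label{eq:drift}
\end{equation}
Here $c\in\R$, the vector $g_1$ is standard Gaussian and independent of $(g_0,G)$, and $G$ has $N-2$ columns. With $q^2=1+c^2+|u|^2$, the true risk is $\sqrt{v_*}(\phi q-Sc)-\mu^\top w^*$. The phase boundary is now set by $M=m(s_*)/\sqrt T$. By \eref{eq:insample}, this is the in-sample optimal risk of the problem without drift, in units of $\sqrt{v_*}$.

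\begin{corollary}
In addition to the assumptions of Theorem~\ref{thm:main}, let $r_c-r\ge\varepsilon$, let $S$ be fixed, and let $M\to M_0$. If $S>M_0$, then with probability tending to one there is no optimum. If $S<M_0$, then with probability tending to one there is an optimum, and at the optimum
\[
c\to c_*=\frac{S}{\sqrt{M_0^2-S^2}},\qquad\frac{q^2}{Q}\to\frac{M_0^2}{M_0^2-S^2}
\]
in probability.
\end{corollary}
\begin{pf}
We apply the preceding results with $N-1$ assets, which changes $M$ and $Q$ by $o(1)$. By \eref{eq:insample}, $T^{-1/2}\inf_u\rho(g_1+Gu)\to M_0$. If $S>M_0$, subadditivity then shows that \eref{eq:drift} is unbounded from below.

Let $S<M_0$. The infimum of \eref{eq:drift} over $u$, divided by $\sqrt T$, is convex in $c$. By \eref{eq:insample} it converges in probability to $M_0\sqrt{1+c^2}-Sc$ for each $c$, hence locally uniformly. So its minimizers exist with probability tending to one and tend to $c_*$. Its minimum tends to $\sqrt{M_0^2-S^2}$.

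Minimizing over $c$ first gives instead \eref{eq:dual} for the set $\{y\in K:\ip{y}{g_1}=S\sqrt T\}$. Let $\hat y$ be its dual solution, and put $g'=(g_0+c_*g_1)/\sqrt{1+c_*^2}$. Then $\ip{\hat y}{g'}/\sqrt T\to M_0$. From \eref{eq:deriv} and Lemma~\ref{lem:det}(a),
\begin{equation}
\frac{\rmd\log m^2}{\rmd J}=-\frac{H}{Js\beta}\le-\frac1T.\label{eq:slope}
\end{equation}
We can therefore choose $s<s_*$ with $J(s)/N\to1$ so slowly that $\Pb(\ip{\hat y}{g'}\ge m(s))\to1$. Lemma~\ref{lem:value}(c), with $g'$ in place of $g_0$, gives $|\hat y|\kappa(s_*)\to1$. Proposition~\ref{prop:key}, applied given $g_1$, and \eref{eq:mk} now yield
\[
|u|^2=(Q-1)\frac{M_0^2}{M_0^2-S^2}+o_P(1).
\]
It remains to add $1+c_*^2=M_0^2/(M_0^2-S^2)$.
\end{pf}

By \eref{eq:slope}, $\rmd M^2/\rmd r=-M^2(Q-1)/r$, which in this range is bounded and bounded away from zero. A drift thus moves the phase boundary to $M=S$ and leaves the exponent $-1/2$ unchanged.

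\subsection{Comparison with parametric estimation and with simulations}
\label{sec:param}

Let $x_\perp$ be the component of $x$ orthogonal to $e$. The parametric estimator, with divisor $T$ in the variance, is $\rho(x)=\ip{x}{e}+\phi|x_\perp|$. Outside $A\cup C$ one has $|\Pi x|=\rho(x)/\sqrt{1+\phi^2}$. For $0\le b<\phi$, the vector $g-b\sqrt Te$ lies there except with exponentially small probability. Hence
\[
\frac{H(b\sqrt T)}{T}\to\frac{(\phi-b)^2}{1+\phi^2},\qquad\frac{\beta(b\sqrt T)}{\sqrt T}\to\frac{\phi-b}{1+\phi^2}.
\]
Thus $r_c$ tends to $r_\phi=\phi^2/(1+\phi^2)$, and in the limit \eref{eq:Q} reads $r/r_\phi=1-b/\phi$ and $Q=\phi/b$. We recover \eref{eq:vhk}, and the lower bound in \eref{eq:sandwich} is attained.

The same formula gives $\Var|\Pi g|^2\sim4N_c(1-r_\phi/2)$, so that $\sigma^2\sim2Tr_\phi(1-r_\phi)$. This can be compared with the simulations in \cite{vhk}, where a Gaussian profile was fitted to the probability of feasibility as a function of $r$. For $\phi=2$ and $N=128$ the fitted width was $0.0446$. The transition is at $T=160$, where our formula gives $\sigma/T\approx0.0447$.

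It was observed in \cite{vhk} that parametric ES is more stable than historical ES. This is a special case of the following result, whose first part also covers non-convex estimators such as historical VaR.

\begin{theorem}\label{thm:opt}
Let $\Rh$ be continuous and positively homogeneous, with $\Rh(\ell+c\mathbf{1})=\Rh(\ell)+c$. Assume that it is consistent, in the sense that $\Rh(g)\to\phi>0$ in probability. Let $N/T\to r\in(0,1)$, with centered Gaussian returns.
\begin{itemize}
\item[(i)] If $r>r_\phi$, the estimated risk is unbounded from below with probability tending to one.
\item[(ii)] Suppose that $\Rh$ is also convex, and that it is symmetric or satisfies (H2). If $r<r_\phi$, then $q_0^2\ge r_\phi/(r_\phi-r)-o_P(1)$.
\end{itemize}
\end{theorem}
\begin{pf}
(i) Let $-x$ be the orthogonal projection of $e$ onto the range of $G$. Then $h=|x|^2$ has a beta distribution with parameters $n/2$ and $(T-n)/2$, so $h\to r$. By rotation invariance, $x=-he+\sqrt{h(1-h)}\,\theta$ with $\theta$ uniform on the unit sphere of $e^\perp$. The variable $\rho(\theta)$ has the law of $(\rho(g)-\ip{g}{e})/|g_\perp|$, which tends to $\phi$. Hence
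\[
\rho(x)\to-r+\phi\sqrt{r(1-r)}<0.
\]
When $\rho(x)<0$, we have $\rho(g_0+cx)=c\rho(x+g_0/c)\to-\infty$ as $c\to\infty$.

(ii) By (T1) and $\sigma^2\le2T$, the problem is feasible with probability tending to one whenever $r_c-N/T$ is bounded below by a positive constant. Part (i) therefore forces $\limsup r_c\le r_\phi<1$, so Theorem~\ref{thm:main} applies. Along subsequences with $\xi\to\infty$, its parts (ii) and (iii) give the claim. If $\xi$ tends to a finite limit or to $-\infty$, its parts (iv) and (i) show that $q_0\to\infty$ in probability.
\end{pf}

Maximal Loss gives a fully explicit historical example. Here $C$ is the positive orthant, $N_c=T/2$, $\sigma^2=T/4$ and $J(b\sqrt T)=T\Phi(-b)$. Therefore
\begin{equation}
Q=\frac{r}{b\,(\varphi(b)-br)},\qquad b=\Phi^{-1}(1-r).
\end{equation}
At $r=0.45$ this gives $Q\approx10.6$, against $r_c/(r_c-r)=10$. At the critical sample size $T=2N$, the variable $\sqrt T/q_0^2$ converges in law to $\max\{Z,0\}$.

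\subsection{A note on historical semivariance}
\label{sec:semi}

For parametric semivariance, $\phi=1/\sqrt2$ and $r_c=1/3$ \cite{vhk}. The historical estimator of the same measure is $\rho(x)=\ip{x}{e}+|(x_\perp)_+|$, with the positive part taken coordinatewise. It satisfies (H2) with $L=\sqrt2$. So $Q$ exceeds $r_c/(r_c-r)$ by at most $1+o(1)$.

To find $r_c$, take $x\perp e$. A Lagrange multiplier for the constraint $y\perp e$ gives
\[\fl
|\Pi x|^2=\min_{y\perp e}\left(|x-y|^2+|y_+|^2\right)=\max_{b\in\R}\left(\frac12\sum_{t=1}^T(x_t+b)_+^2-Tb^2\right).
\]
Replacing $g$ by $g_\perp$ changes $|\Pi g|$ by at most $|\ip{g}{e}|$. The function of $b$ above is strongly concave, and $|\Pi g|^2/T\le|g|^2/T$ is uniformly integrable. The law of large numbers therefore yields
\begin{equation}
r_c\to\max_b\left(\frac12\E(Z+b)_+^2-b^2\right)=\frac{\Phi(b_*)}{2}\approx0.304,
\end{equation}
where $b_*\approx0.276$ solves $\varphi(b)+b\Phi(b)=2b$. In agreement with Theorem~\ref{thm:opt}, this is below the parametric value.

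\section{Summary}

We have shown that the law $q_0^2=r_c/(r_c-r)$, found in \cite{vhk} for parametric estimators, describes the instability of a whole class of downside risk estimators, including all historical law invariant coherent ones. Within this class it is always an asymptotic lower bound. It is exact up to an additive constant, and so it fixes both the exponent and the amplitude of the divergence. The estimation error is self-averaging when $r_c-r\gg T^{-1/2}$, and follows the universal law \eref{eq:window} in the critical window. Under the conditions of \Sref{sec:general}, the same holds with serial correlations or random volatility, and the exponent also survives a drift. For centered Gaussian returns, parametric fitting is the most stable consistent method in the class.

The analysis relies on conditional Gaussianity and, except in Theorem~\ref{thm:opt}(i), on convexity. It does not cover the critical behavior of historical VaR, or that of independent non-Gaussian asset returns.

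\section*{References}

\begin{thebibliography}{99}
\bibitem{markowitz} Markowitz H 1952 Portfolio selection \textit{J. Finance} \textbf{7} 77
\bibitem{pafka} Pafka S and Kondor I 2003 Noisy covariance matrices and portfolio optimization II \textit{Physica} A \textbf{319} 487
\bibitem{kpn} Kondor I, Pafka S and Nagy G 2007 Noise sensitivity of portfolio selection under various risk measures \textit{J. Bank. Finance} \textbf{31} 1545
\bibitem{kvh} Kondor I and Varga-Haszonits I 2008 Feasibility of portfolio optimization under coherent risk measures, arXiv:0803.2283
\bibitem{vhk} Varga-Haszonits I and Kondor I 2008 The instability of downside risk measures, arXiv:0811.0800
\bibitem{artzner} Artzner P, Delbaen F, Eber J-M and Heath D 1999 Coherent measures of risk \textit{Math. Finance} \textbf{9} 203
\bibitem{bsz} Bodnar T, Schmid W and Zabolotskyy T 2012 Minimum VaR and minimum CVaR optimal portfolios: estimators, confidence regions, and tests \textit{Stat. Risk Model.} \textbf{29} 281
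\bibitem{bdpt} Bodnar T, Dette H, Parolya N and Thors\'en E 2019 Sampling distributions of optimal portfolio weights and characteristics in low and large dimensions, arXiv:1908.04243
\bibitem{ckm} Ciliberti S, Kondor I and M\'ezard M 2007 On the feasibility of portfolio optimization under expected shortfall \textit{Quant. Finance} \textbf{7} 389
\bibitem{ckp} Caccioli F, Kondor I and Papp G 2015 Portfolio optimization under expected shortfall: contour maps of estimation error, arXiv:1510.04943
\bibitem{almt} Amelunxen D, Lotz M, McCoy M B and Tropp J A 2014 Living on the edge: phase transitions in convex programs with random data \textit{Inf. Inference} \textbf{3} 224 (arXiv:1303.6672)
\bibitem{gnp} Goldstein L, Nourdin I and Peccati G 2017 Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula \textit{Ann. Appl. Probab.} \textbf{27} 1 (arXiv:1411.6265)
\bibitem{hanren} Han Q and Ren H 2022 Gaussian random projections of convex cones: approximate kinematic formulae and applications, arXiv:2212.05545
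\bibitem{candes} Cand\`es E J and Sur P 2020 The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression \textit{Ann. Statist.} \textbf{48} 27
\bibitem{koriyama} Koriyama T and Bellec P C 2025 Phase transitions for the existence of unregularized M-estimators in single index models, arXiv:2501.03163
\bibitem{tah} Thrampoulidis C, Abbasi E and Hassibi B 2018 Precise error analysis of regularized M-estimators in high dimensions \textit{IEEE Trans. Inf. Theory} \textbf{64} 5592
\bibitem{mccoy} McCoy M B and Tropp J A 2014 From Steiner formulas for cones to concentration of intrinsic volumes \textit{Discrete Comput. Geom.} \textbf{51} 926
\bibitem{gordon} Gordon Y 1988 On Milman's inequality and random subspaces which escape through a mesh in $\R^n$ \textit{Geometric Aspects of Functional Analysis} (Lecture Notes in Mathematics 1317) (Berlin: Springer) p 84
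\bibitem{borgwardt} Borgwardt K H 1987 \textit{The Simplex Method: A Probabilistic Analysis} (Berlin: Springer)
\bibitem{muirhead} Muirhead R J 1982 \textit{Aspects of Multivariate Statistical Theory} (New York: Wiley)
\end{thebibliography}

\end{document}
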